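# Communication Rates of Near-Optimal Distributed Controllers for Chain Structures: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear quadratic control of a chain of $M$ stabilizable subsystems, each with at most $n$ states, under a positive definite cost that couples only neighboring states. The optimal look-ahead controller uses the states of all predecessors, which takes on the order of $nM$ numbers per link and time step. We show that its cost can be reached within a factor $1+\varepsilon$, for $0<\varepsilon\le1$, with $O(n\varepsilon^{-1}\ln\kappa\,\ln\min\{M,\kappa\})$ real numbers on every link. Here $\kappa$ is a condition number, rates are time averages, and messages are relayed without delay. If only one link is constrained, $O(n\varepsilon^{-1}\ln\kappa)$ numbers suffice. Conversely, for $n\ge3$, $M\ge5$, $\varepsilon\le1/2$ and $\kappa\ge(3/\varepsilon)^8$, there are chains on which linear protocols need $\Omega(n\min\{M,\varepsilon^{-1}\ln\kappa\})$ numbers, and arbitrary digital protocols need as many bits. In this range, the worst-case rate of linear protocols is thus determined up to a constant for one link, and up to one logarithmic factor for all links.

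## I. INTRODUCTION

A distributed controller is useful for a large system only if the traffic on each communication link stays moderate as the system grows. An information pattern says who may know what. It does not say how much has to be transmitted.

This issue arises in the platooning problem of Khorsand, Alam and Gattami [1], where each vehicle knows the states of all vehicles ahead of it. They derive the optimal controller for two and three vehicles, and observe that one added link gives a clear gain. For $M$ vehicles, however, the same pattern sends almost the whole state of the platoon to the last vehicle in every sampling period.

The look-ahead pattern is partially nested [2], and its optimal controller is known for any number of subsystems [3]–[5]. The usual way to reduce communication is to ignore distant subsystems. In [6], truncating the centralized gain is shown to give a loss that decays exponentially with the radius; see also [7], [8]. The guaranteed radius is logarithmic in the accuracy, but polynomial in the stabilizability and detectability constants. Another approach passes a few aggregated signals between neighbors [9]. In support of it, [10] bounds the off-diagonal singular values of continuous-time Riccati solutions, under assumptions on numerical ranges. The bit rate of a single channel from sensor to controller is studied in [11].

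The aim of this paper is to determine how far the communication in [1] can be reduced when a relative loss $\varepsilon$ is accepted. The main contribution is a protocol whose rate is polylogarithmic in the conditioning and bounded independently of $M$. The subsystems may be heterogeneous and open-loop unstable. A lower bound shows that the factors $n$, $1/\varepsilon$ and $\ln\kappa$ in the rate are all needed. The same example shows that a truncation radius must grow at least linearly with $\kappa$ in the worst case.

Four ingredients are borrowed. The decomposition into responses to separate disturbances is from [1], [4]. That a rank counts the transmissions over one channel is shown in [12], and Lemma 1 contains a version for relays. Counting updates by a log-determinant is familiar from online matrix approximation [13]. Exponentially distributed thresholds are a standard tool for partitioning metric spaces [14].

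Section II states the problem. Section III treats one constrained link, and Section IV extends the construction to all links. The lower bound is proved in Section V.

**Notation.** $A[j{:}M]$ is the principal submatrix of $A$ formed by blocks $j$ through $M$, and $x(0{:}t)$ is the sequence $x(0),\dots,x(t)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

### A. System Model

There are $M\ge2$ subsystems, which we call vehicles. They obey

$$x_i(t+1)=A_{ii}x_i(t)+A_{i,i-1}x_{i-1}(t)+B_iu_i(t)+w_i(t),\qquad x(0)=0, \tag{1}$$

with no coupling term for $i=1$. Each $x_i$ has dimension at most $n$, and each pair $(A_{ii},B_i)$ is stabilizable. The vectors $w_i(t)$ are independent and Gaussian, with zero mean and covariance $W_i\succeq0$.

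### B. Performance Criteria

The cost is

$$J=\limsup_{N\to\infty}\frac1N\,\mathbf E\sum_{t=0}^{N-1}\big(x^T(t)Qx(t)+u^T(t)Ru(t)\big),$$

where $Q\succ0$ is block tridiagonal and $R=\mathrm{diag}(R_i)\succ0$.

Let $X^j$ be the stabilizing solution of the Riccati equation with data $A[j{:}M]$, $B[j{:}M]$, $Q[j{:}M]$, $R[j{:}M]$. Thus $y^TX^jy$ is the least noise-free cost of vehicles $j,\dots,M$ from the initial state $y$. If each $u_i(t)$ may depend on $x_1(0{:}t),\dots,x_i(0{:}t)$, the optimal cost is

$$J^*=\sum_{j=1}^M\mathbf{Tr}(X^j_{11}W_j),$$

where $X^j_{11}$ is the first diagonal block of $X^j$. See [1] for $M\le3$ and [5] in general. We define the condition number

$$\kappa=\max\Big\{2,\ \max_j\frac{\|X^j\|}{\lambda_{\min}(Q)},\ \max_j\|A_{j,j-1}\|\Big\}.$$

In the proofs of the upper bounds, we scale $Q$ and $R$ so that $\lambda_{\min}(Q)=1$. Then

$$I\preceq Q[j{:}M]\preceq X^j\preceq\kappa I,\qquad \mathbf{Tr}\,W_j\le J^*. \tag{2}$$

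Completing squares in $x^T(Q-I)x$, successively in $x_1,x_2,\dots$, gives positive semidefinite forms $q_i$ such that

$$x^TQx=\sum_{i=1}^M|x_i|^2+\sum_{i=2}^Mq_i(x_{i-1},x_i).$$

### C. Problem Formulation

Link $j$ runs from vehicle $j$ to vehicle $j+1$. In a *protocol*, the vehicles act in the order $1,\dots,M$ at each time $t$. Vehicle $j$ chooses $u_j(t)$ and a message $m_j(t)$ as functions of

$$x_j(0{:}t),\qquad x_{j-1}(0{:}t),\qquad m_{j-1}(0{:}t).$$

As in [1], the predecessor's state is measured by radar and communication has no delay. We consider two classes.

- In a *linear* protocol, the functions are linear and possibly time-varying. The message $m_j(t)$ is a real vector of prescribed dimension $r_j(t)$.
- In a *digital* protocol, the functions are arbitrary measurable maps, which may also use random numbers independent of $w$. The message $m_j(t)$ is a word in a prefix-free binary code, with expected length $r_j(t)$.

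The *rate* of link $j$ is $r_j=\limsup_N N^{-1}\sum_{t<N}r_j(t)$. Forwarding all states attains $J^*$ with $r_j\le nM$. The problem is to find the rates needed for $J\le(1+\varepsilon)J^*$.

## III. ONE CONSTRAINED LINK

We first limit the rate of a single link. This case introduces the tools needed for the whole chain.

### A. Main Result

**Theorem 1.** *Under the assumptions of Section II, let $0<\varepsilon\le1$ and fix a link $c$. Then there is a linear protocol, independent of the covariances $W_i$, with $J\le(1+\varepsilon)J^*$ and*

$$r_c\le3n+\frac{5n\ln(2\kappa)}{\varepsilon}.$$

The proof needs some definitions and two lemmas. We work on the horizon $0,\dots,N-1$.

A *response* $\phi(j,s,\xi)$ is a trajectory $(x,u)$ that depends linearly on $\xi$ and has the following properties:

- It vanishes before time $s$, and on vehicles $1,\dots,j-1$.
- It has $x_j(s)=\xi$, and $x_k(s)=0$ for $k>j$.
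- From time $s$ on, it obeys (1) without noise.

Let $\phi^*(j,s,\xi)$ be the response generated by the feedback associated with $X^j$. Its cost is at most $\xi^TX^j_{11}\xi$.

Let $\mathcal T_j(t)$ be the space of sequences $z=(x_j,\dots,x_M,u_{j+1},\dots,u_M)$ that vanish before time $t$ and, for every $k>j$, satisfy $x_k(t)=0$ and the noise-free equation (1). The sequence $x_j$ is unconstrained from time $t$ on, and is called the *boundary* of $z$. We use the norm

$$\|z\|^2=\sum_s\Big(\sum_{k\ge j}|x_k(s)|^2+\sum_{k>j}\big(q_k(x_{k-1}(s),x_k(s))+u_k^T(s)R_ku_k(s)\big)\Big).$$

Let $\rho_j$ extract these components from a trajectory that involves more vehicles. Then $\rho_j\phi(i,s,\xi)\in\mathcal T_j(s)$ for $i\le j$.

The first lemma turns dimensions into rates.

**Lemma 1.** *Let $0<\varepsilon\le1$, and let $N\ge8\kappa^2nM^2/\varepsilon$ be even. Suppose that for all $j$ and $s<N$ we are given responses $\phi(j,s,\xi)$ of cost at most $(1+\varepsilon)\xi^TX^j_{11}\xi$. Let $d_j$ be the dimension of the span of all $\rho_j\phi(i,s,\xi)$ with $i\le j$. Then there is a linear protocol, independent of the $W_i$, with $J\le(1+2\varepsilon)J^*$ and $r_j\le2d_j/N+1$ for all $j$.*

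*Proof.* We first extend the responses to infinite time. Let $G_{js}(t)\xi$ be the state of $\phi(j,s,\xi)$ at time $t$. By (2), $\sum_{t,j,s}\|G_{js}(t)\|_F^2\le2\kappa nMN$. Hence some $L$ with $N/2\le L<N$ satisfies

$$\sum_{j,s}\|G_{js}(L)\|_F^2\le4\kappa nM.$$

For $s<L$, follow $\phi(j,s,\xi)$ until time $L$, and from then on use the feedback associated with $X^j$. Define the responses for $s\ge L$ by shifting with period $L$.

Superposing the responses $\phi(j,s,w_j(s-1))$, with $w(-1)=0$, gives a solution of (1). The terms are independent and have zero mean. By (2), the terms that start in one period have total expected cost at most

$$(1+\varepsilon)LJ^*+4\kappa^2nMJ^*\le(1+2\varepsilon)LJ^*.$$

It remains to implement this solution. We describe the first period, since the others are identical and their inputs are added. Using the extended responses, put

$$Y_j(t)=\mathrm{span}\{\rho_j\phi(i,s,\xi):\ i\le j,\ t\le s<L\}.$$

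Then $Y_j(t+1)\subseteq Y_j(t)$ and $\rho_jY_{j-1}(t)\subseteq Y_j(t)$. Define the *plans* $\zeta_j\in Y_j(0)$ by $\zeta_0=0$ and

$$\zeta_j=\rho_j\zeta_{j-1}+\sum_{s<L}\rho_j\phi(j,s,w_j(s-1)). \tag{3}$$

The message $m_j(t)$ lists the coordinates of $\zeta_j$ along an orthonormal basis of the orthogonal complement of $Y_j(t+1)$ in $Y_j(t)$.

We check causality by induction on $t$ and $j$. At time $t$, vehicle $j$ knows $\zeta_{j-1}$ up to an element of $Y_{j-1}(t+1)$. Such elements vanish through time $t$. The vehicle can therefore read $x_{j-1}(0{:}t)$ from the plans, and recover $w_j(0{:}t-1)$ from (1). By (3), it knows $\zeta_j$ up to an element of $Y_j(t+1)$, and this determines $m_j(t)$. It also knows $u_j(t)$, which is the corresponding component of $\zeta_{j-1}$ plus that of its own responses.

A combination of the generators of $Y_j(0)$ is determined by two things: the same combination of the original finite-horizon responses, and, for each $i\le j$, the combined state at time $L$ of the responses from vehicle $i$. Thus link $j$ carries $\dim Y_j(0)\le d_j+nM^2$ numbers per period. Dividing by $L$ gives the rate. ∎

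Next, let $Z_j(t)$ be a subspace of $\mathcal T_j(t)$ in which every boundary $b=(b(t),\dots,b(N-1))$ occurs. Suppressing $t$, define the quadratic forms

$$V_j(b)=\min\{\|z\|^2:z\in\mathcal T_j(t),\ x_j=b\},\qquad U_j(b)=\min\{\|z\|^2:z\in Z_j(t),\ x_j=b\}.$$

As matrices, $U_j\succeq V_j\succeq I$. The *potential* $\Phi_j=\ln\det U_j$ is therefore nonnegative. For $t=N$ we set $Z_j(N)=\{0\}$ and $\Phi_j=0$. Put $\Lambda=n\ln(2\kappa)$.

**Lemma 2.**

*(a) Let $Z_j(t)$ be spanned by $Z_j(t+1)$ and a linear family $z(\xi)\in\mathcal T_j(t)$ with $x_j(t)=\xi$ and $\|z(\xi)\|^2\le2\kappa|\xi|^2$. If every boundary occurs in $Z_j(t+1)$, the same holds in $Z_j(t)$, and $\Phi_j$ grows by at most $\Lambda$.*

*(b) Enlarging $Z_j(t)$ within $\mathcal T_j(t)$ does not increase $\Phi_j$. If it divides $U_j(b)$ by $g$ for some $b\neq0$, then $\Phi_j$ falls by at least $\ln g$.*

*Proof.* (a) Taking $\xi=b(t)$ shows that every $b$ occurs. If $b(t)=0$, then $\xi=0$ is forced, so the new form agrees with the old one on such $b$. The determinant is thus multiplied by that of the Schur complement $\xi\mapsto\min\{U_j(b):b(t)=\xi\}$. This form is at most $2\kappa|\xi|^2$.

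(b) The eigenvalues of the new form relative to the old one are at most $1$, and the smallest is at most $1/g$. ∎

### B. Controller Derivation

Let $z$ be a trajectory with $\rho_jz\in\mathcal T_j(t)$, and let $b$ be its component $x_j$. To *splice* $z$ into $Z_j(t)$, replace $\rho_jz$ by the least-norm element of $Z_j(t)$ with boundary $b$. This operation is linear. It preserves the dynamics, because the two parts of the chain interact only through $x_j$. It changes the cost by

$$U_j(b)-\|\rho_jz\|^2. \tag{4}$$

Since $V_j(b)\le\|\rho_jz\|^2$, splicing multiplies the cost by at most $1+\varepsilon$ whenever

$$U_j\preceq(1+\varepsilon)V_j. \tag{5}$$

For $t=N-1,\dots,0$, we build $Z_c(t)$ from $Z_c(t+1)$ in two steps.

1. *Extension.* Add the family $\rho_c\phi^*(c,t,\xi)$.
2. *Repair.* While some $b$ has $U_c(b)>(1+\varepsilon)V_c(b)$, add the trajectory that attains $V_c(b)$.

By Lemma 2, the extensions raise $\Phi_c$ by at most $N\Lambda$ in total, and each repair lowers it by at least $\ln(1+\varepsilon)$. Since $\Phi_c\ge0$, the construction terminates with

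$$\dim Z_c(0)\le N\Big(n+\frac{\Lambda}{\ln(1+\varepsilon)}\Big).$$

For $j\le c$, let $\phi(j,s,\xi)$ be $\phi^*(j,s,\xi)$ spliced into $Z_c(s)$. For $j>c$, let $\phi=\phi^*$. Lemma 1 then applies with $d_c\le\dim Z_c(0)$. Replacing $\varepsilon$ by $\varepsilon/2$ and using $\ln(1+\varepsilon/2)\ge0.4\,\varepsilon$ proves Theorem 1. ∎

### C. Discussion

The messages describe the planned motion of the followers. A new direction is added only when knowing it earlier improves the cost by a factor $1+\varepsilon$. On average, this can happen only $O(\Lambda/\varepsilon)$ times per step.

Applying the argument to each link in turn would multiply $M-1$ loss factors. Each link would then need tolerance $\varepsilon/M$, and the rate would again be proportional to $M$. The next section avoids this accumulation.

## IV. ALL LINKS CONSTRAINED

### A. Main Result

**Theorem 2.** *Under the assumptions of Section II, let $0<\varepsilon\le1$ and $D=\min\{M,\kappa^9\}$. Put*

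$$\bar r=5n+(16+24\ln D)\,\frac{n\ln(2\kappa)}{\varepsilon}.$$

*(a) There is a linear protocol, independent of the $W_i$, with $J\le(1+\varepsilon)J^*$ and $r_j\le\bar r$ on every link.*

*(b) There is a digital protocol with $J\le(1+\varepsilon)J^*$ and $r_j=O\big(\bar r\ln(nM\kappa/\varepsilon)\big)$ on every link.*

The following lemma serves only to make $\bar r$ bounded in $M$. Its proof, and that of part (b), are in the Appendix.

**Lemma 3.** *If $z\in\mathcal T_i(t)$ has least norm for its boundary, then $\|\rho_jz\|^2\le e^{-(j-i)/(9\kappa^5)}\|z\|^2$ for all $j\ge i$.*

### B. Controller Derivation

We construct spaces $Z_j(t)\supseteq Z_j(t+1)$ that satisfy (5) and

$$\rho_{j+1}Z_j(t)\subseteq Z_{j+1}(t). \tag{6}$$

By (6), a response that has been spliced once passes all later links unchanged, so its loss is paid only once. In return, a repair may have to enlarge the spaces of several consecutive links. We choose at random where it ends.

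**Construction.** Set $Z_M(t)=\mathcal T_M(t)$. For $t=N-1,\dots,0$, and within each $t$ for $i=M-1,\dots,1$, start from $Z_i(t)=Z_i(t+1)$ and perform the two steps below. At this point, (5) holds at time $t$ for every $j>i$.

1. *Extension.* Add to $Z_i(t)$ the family $\rho_i\phi^*(i,t,\xi)$, spliced into $Z_{i+1}(t)$. Its squared norm is at most $2\kappa|\xi|^2$, so Lemma 2(a) applies.

2. *Repair with origin $i$.* While (5) fails for $i$, choose $b$ with $V_i(b)=1$ and $U_i(b)>1+\varepsilon$. Let $z$ attain $V_i(b)$, and let $b_j$ be its component $x_j$. For $j\ge i$, the part $\rho_jz$ also has least norm for its boundary. Put

$$v_j=\|\rho_jz\|^2=V_j(b_j)\le1,\qquad p_j=U_j(b_j)-v_j.$$

   Then $p_i>\varepsilon$, $p_M=0$, and $0\le p_j\le\varepsilon v_j$ for $j>i$. Draw a fresh exponential variable $E$ with mean one, and set

$$\theta=\max\{\varepsilon/4,\ \varepsilon/2-\delta E\},\qquad\delta=\frac{\varepsilon}{4\ln D}.$$

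   Let $k>i$ be the first index with $p_k\le\theta$, and let $z'$ be $z$ spliced into $Z_k(t)$. Add $\rho_jz'$ to $Z_j(t)$ for $i\le j<k$. We say that the repair *uses* these links.

Both steps preserve (6), and enlarging a space preserves (5).

We also have $k-i\le D$. Clearly $k-i\le M$. Moreover, Lemma 3 gives $p_j\le\varepsilon/4\le\theta$ once $j-i\ge9\kappa^5\ln4$, and $\lceil9\kappa^5\ln4\rceil\le\kappa^9$.

**Decrease of the potentials.** Suppose that a repair uses link $j$, so that $p_j>\theta\ge p_k$. By (4), it lowers $U_j(b_j)$ from $v_j+p_j$ to at most $v_j+p_k$. By Lemma 2(b), $\Phi_j$ falls by at least

$$\ln\frac{v_j+p_j}{v_j+p_k}\ \ge\ \ln\frac{1+p_j}{1+\theta}. \tag{7}$$

For $j=i$, this is at least $\ln\frac{1+\varepsilon}{1+\varepsilon/2}\ge\varepsilon/4$. The total decrease of each potential is at most $N\Lambda$. Hence each link is the origin of at most $4N\Lambda/\varepsilon$ repairs, and the construction terminates.

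**Load on a link.** Fix a link $j$. It can be used only by repairs whose origin satisfies $0\le j-i\le D-1$. There are at most $F=4DN\Lambda/\varepsilon$ such repairs. For each of them, let

$$\bar p=\min\{\varepsilon/2,\ p_i,\dots,p_j\}.$$

This number is fixed before $\theta$ is drawn. Almost surely, link $j$ is used exactly when $\theta<\bar p$. In that case, (7) is at least $\frac23(\bar p-\theta)$. Summing over these repairs gives

$$\sum(\bar p-\theta)_+\le\tfrac32N\Lambda. \tag{8}$$

For $\varepsilon/4<y\le\varepsilon/2$, we have $\mathbf P(\theta<y)=e^{-(\varepsilon/2-y)/\delta}$. If $\bar p>\varepsilon/4$, then conditionally on the earlier draws,

$$\mathbf E(\bar p-\theta)_+=\int_{\varepsilon/4}^{\bar p}\mathbf P(\theta<y)\,dy=\delta\Big(\mathbf P(\theta<\bar p)-\frac1D\Big).$$

If $\bar p\le\varepsilon/4$, the link is not used. In both cases, the variable

$$\chi=\mathbf 1\{\theta<\bar p\}-\frac{(\bar p-\theta)_+}{\delta}-\frac1D$$

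has nonpositive conditional mean. It lies in an interval of length at most $1+\ln D$. After padding the sequence with zeros to $\lfloor F\rfloor$ terms, the Azuma–Hoeffding inequality gives

$$\mathbf P\Big(\sum\chi>N\Big)\le\exp\Big(-\frac{2N^2}{F(1+\ln D)^2}\Big).$$

Let $N$ be the least even integer with

$$N\ge\varepsilon^{-1}\max\big\{8\kappa^2nM^2,\ 2D\Lambda(1+\ln D)^2\ln M\big\}. \tag{9}$$

The probability above is then at most $1/M$. Hence some outcome of the draws has $\sum\chi\le N$ on all $M-1$ links, and we fix such an outcome. By (8), the number of repairs that use link $j$ is at most $N+3N\Lambda/(2\delta)+F/D$. Adding the extensions,

$$\dim Z_j(0)\le N\Big(n+1+(4+6\ln D)\frac\Lambda\varepsilon\Big).$$

Finally, let $\phi(i,s,\xi)$ be $\phi^*(i,s,\xi)$ spliced into $Z_i(s)$. By (5), its cost is at most $(1+\varepsilon)\xi^TX^i_{11}\xi$. By (6), $\rho_j\phi(i,s,\xi)\in Z_j(0)$ for all $j\ge i$. Lemma 1 therefore applies with $d_j\le\dim Z_j(0)$. Replacing $\varepsilon$ by $\varepsilon/2$ proves part (a). ∎

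### C. Discussion

Theorem 2 covers the heterogeneous platoon of [1], in which $n=2$. Assume that all coefficients and weights are bounded. Assume also that the engine gains, and the weights on time gap, relative velocity and leader velocity, are bounded away from zero. The constants in this subsection depend on these bounds.

Each velocity is the leader's velocity plus a sum of relative velocities, so $\lambda_{\min}(Q)=\Omega(M^{-2})$. Any initial state can be cleared in two steps: first set the velocities to the partial sums of the next spacing errors, and then set them to zero. This gives $\|X^j\|=O(M^2)$, and hence $\kappa=O(M^4)$. Thus $O(\varepsilon^{-1}\ln^2M)$ numbers per link suffice, compared with about $2M$ when all states are forwarded.

## V. LOWER BOUND

### A. Main Result

**Theorem 3.** *Let $n\ge3$, $M_0\ge5$, $0<\varepsilon\le1/2$ and $\kappa_0\ge(3/\varepsilon)^8$. There is a chain satisfying the assumptions of Section II, with $M\le M_0$ and $\kappa\le\kappa_0$, and a link $c$, such that every linear or digital protocol with $J\le(1+\varepsilon)J^*$ has*

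$$r_c\ge\frac n{480}\min\Big\{M_0,\ \frac{\ln\kappa_0}{\varepsilon}\Big\}.$$

### B. Derivation of the Bound

In the example, disturbances travel twice as fast as control actions. The followers must therefore act before the radar reveals the disturbance.

Take integers $K\ge1$ and $c\ge2K+1$, and a number $\alpha>0$. Put $M=2c-1$ and

$$H=(1+\alpha)^K,\qquad P_k=(1+\alpha)^{k-1-K},\qquad\beta_k=\big(P_k^{-1}-P_{k+1}^{-1}\big)^{1/2}.$$

Vehicle $i$ has the state $(f_i,g_i,h_i)$, with

$$f_i(t+1)=f_{i-1}(t)+w_i(t),\qquad g_i(t+1)=h_{i-1}(t)+\gamma_iu_i(t),\qquad h_i(t+1)=g_i(t).$$

For $k=1,\dots,K$, the scalar disturbance $w_{2k}$ has variance $1/P_k$, and $\gamma_{c+k}=\beta_k$. All other disturbances and input gains are zero. The stage cost is

$$y^2+|u|^2+\mu|x|^2,\qquad y=f_M+g_M,\qquad\mu=\frac{\varepsilon}{3MH}.$$

We place $\ell=\lfloor n/3\rfloor$ independent copies of this system in the same vehicles.

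**Lemma 4.** *This chain has $\kappa\le9MH/\varepsilon$ and $J^*\le(1+\varepsilon)\ell K$. Every linear or digital protocol satisfies*

$$J\ge\ell K+\alpha(\ell K-2r_c).$$

*Proof.* The blocks $A_{ii}$ are nilpotent, and $\|A_{i,i-1}\|=1$. With zero input, each entry of an initial state leaves the chain within $2M$ steps and enters $y$ at most once. Hence $\|X^j\|\le2+2M\mu\le3$. Since $\lambda_{\min}(Q)=\mu$, the bound on $\kappa$ follows.

We may assume that all second moments are finite, since otherwise $J=\infty$. Consider one copy and a time $T\ge M$, and put $t_k=T-M+2k$. Following the two delay lines gives $y(T)=S_K$, where $S_0=0$ and

$$S_k=S_{k-1}+P_k^{-1/2}\omega_k+\beta_ka_k.$$

Here $a_k=u_{c+k}(t_k)$, and $\omega_k=P_k^{1/2}w_{2k}(t_k-1)$ is standard Gaussian and independent of $S_{k-1}$. Completing the square in $a_k$ gives

$$P_{k+1}S_k^2+a_k^2=\big(P_k^{1/2}S_{k-1}+\omega_k\big)^2+\alpha e_k^2,\qquad e_k=\omega_k+P_k^{1/2}S_{k-1}+\frac{a_k}{\beta_kP_k^{1/2}}.$$

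Taking expectations, summing over $k$, and using $P_{K+1}=1$, we obtain

$$\mathbf E\Big(y^2(T)+\sum_ka_k^2\Big)=K+\alpha\sum_k\mathbf E\,e_k^2. \tag{10}$$

With full look-ahead information, the inputs can make every $e_k$ zero. After a transient, each state entry is a partial sum of either the terms $P_k^{-1/2}\omega_k$ or the terms $\beta_ka_k$ that belong to a single $T$. Its second moment is at most $KH$. In the first case this follows from $1/P_k\le H$. In the second it follows from Cauchy–Schwarz, because $\sum\beta_k^2\le H$ and $\sum\mathbf E\,a_k^2\le K$. Therefore

$$J^*\le\ell(K+3\mu MKH)=(1+\varepsilon)\ell K.$$

Now take any protocol and a time $t\ge2K$. For each copy and each $k$, take the error $e_k$ from the $T$ for which $t_k=t$. These errors form a vector $e(t)\in\mathbb R^{\ell K}$. The corresponding $\omega_k$ form a standard Gaussian vector $\omega$.

Let $\mathcal F$ consist of $w(0{:}t-2)$ and all random numbers of the protocol. Then $\omega$ is independent of $\mathcal F$. The sums $S_{k-1}$ and all earlier messages are determined by $\mathcal F$. Since $c>2K$, so are the states of vehicles $c,\dots,M$ through time $t$. Thus $e(t)=\omega-\hat\omega$, where $\hat\omega$ is a function of $\mathcal F$ and $m_c(t)$.

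In a linear protocol, $m_c(t)$ reveals at most $r_c(t)$ linear functionals of $\omega$, given $\mathcal F$. Hence $\mathbf E|e(t)|^2\ge\ell K-r_c(t)$.

In a digital protocol, the mutual information between $\omega$ and $\hat\omega$ is at most the entropy of $m_c(t)$, which is at most $r_c(t)$. The Gaussian rate-distortion bound [15] then gives

$$\mathbf E|e(t)|^2\ge\ell K\,2^{-2r_c(t)/(\ell K)}\ge\ell K-2r_c(t).$$

Each input appears in (10) for at most one $T$. Summing (10) over the copies and averaging over $T$ completes the proof. ∎

*Proof of Theorem 3.* Choose $\alpha=6\varepsilon$, $c=2K+1$ and

$$K=\min\Big\{\Big\lfloor\frac{M_0-1}4\Big\rfloor,\ \Big\lfloor\frac{\ln\kappa_0}{12\varepsilon}\Big\rfloor\Big\}\ \ge\ \frac1{24}\min\Big\{M_0,\frac{\ln\kappa_0}\varepsilon\Big\}.$$

Then $M=4K+1\le M_0$ and $H\le\sqrt{\kappa_0}$. Using $\ln\kappa_0\le\frac32\kappa_0^{1/4}$ and $\varepsilon^{-2}\le\kappa_0^{1/4}/9$, we get

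$$\kappa\le\frac{45KH}{\varepsilon}\le\frac{45\sqrt{\kappa_0}\,\ln\kappa_0}{12\varepsilon^2}\le\kappa_0.$$

If $J\le(1+\varepsilon)J^*$, then $J\le(1+3\varepsilon)\ell K$. Lemma 4 now gives $r_c\ge\ell K/4$, and $\ell\ge n/5$. ∎

### C. Discussion

Together with Theorem 1 and the option of forwarding all states, Theorem 3 shows that the worst-case rate of linear protocols on a prescribed link is

$$\Theta\big(n\min\{M,\ \varepsilon^{-1}\ln\kappa\}\big)$$

in the stated range. Taking $\varepsilon=1/M_0$ shows that exact optimality can require a rate of order $nM$, even when $\kappa$ is polynomial in $M$. In that case, the pattern of [1] cannot be improved by more than a constant factor.

The example also limits what truncation can achieve. Take $n=3$, $K=1$, $\alpha=2$, $\varepsilon=1/4$ and any $c\ge3$. Then $\kappa\le108M$ and $J^*\le5/4$. If each vehicle sees the states of fewer than $(M-1)/2$ nearest predecessors, the actuator has no information about $\omega_1$ when it acts, and (10) gives $J\ge3$. So a radius of order $\kappa$ is needed to come within a factor two, whereas the rate in Theorem 2(a) is $O(\ln^2\kappa)$.

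## VI. CONCLUSIONS

For chains with positive definite nearest-neighbor costs, the optimal look-ahead cost can be approached with a number of real signals per link that is polylogarithmic in the conditioning and bounded in the length of the chain. For one link, the worst-case order is exact in the range of Theorem 3.

When all links are constrained, a factor $\ln\min\{M,\kappa\}$ remains between the bounds for linear protocols, and one further logarithm remains for digital ones. We have not closed these gaps. The lower bound concerns general chains, so the vehicle model itself may admit smaller rates. Peak rates and communication delays are also left open.

## APPENDIX

Both proofs use the following consequence of the Riccati equation and (2). Under the feedback associated with $X^j$, the quantity $y^TX^jy$ bounds the stage cost. In each noise-free step it is multiplied by at most $1-1/\kappa$.

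*Proof of Lemma 3.* Let $j<M$, and let $b$ be a boundary. Apply the feedback associated with $X=X^{j+1}$ to $y=(x_{j+1},\dots,x_M)$. With $|y|_X^2=y^TXy$,

$$|y(s+1)|_X\le\Big(1-\frac1{2\kappa}\Big)|y(s)|_X+\kappa^{3/2}|b(s)|.$$

Young's inequality gives $\sum_s|y(s)|_X^2\le4\kappa^5|b|^2$.

Each term in the squared norm of $\mathcal T_j(t)$ is a positive semidefinite form in $(b(s),y(s),u(s))$. It is at most twice its value at $(b(s),0,0)$ plus twice its value at $(0,y(s),u(s))$. Hence

$$V_j(b)\le(2\kappa+8\kappa^5)|b|^2\le9\kappa^5|b|^2.$$

If $z$ has least norm for its boundary, then so does each $\rho_jz$. Therefore

$$\|\rho_jz\|^2\le9\kappa^5\sum_s|x_j(s)|^2\le9\kappa^5\big(\|\rho_jz\|^2-\|\rho_{j+1}z\|^2\big).$$

The claim follows by iteration. ∎

*Proof of Theorem 2(b).* We may assume $J^*>0$. Put $\Gamma=nM\kappa/\varepsilon$, so that $N\le\Gamma^{O(1)}$ by (9). Run the protocol of part (a) as described in Lemma 1. In particular, each vehicle reads its predecessor's state from the received plans, and not from the radar.

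Round every transmitted coordinate at random to one of the two neighboring multiples of $\Delta$, without bias. Each rounding error is at most $\Delta$ in magnitude. It has zero mean given all disturbances and all earlier errors. The errors are therefore uncorrelated with each other and with $w$. The closed loop is linear in $w$ and these errors, so their costs add.

Consider a unit error on link $j$, along a basis vector $a$ with boundary $b$. Then $|b|\le\|a\|=1$. The followers execute $a$, but vehicle $j$ does not execute $b$. Vehicle $j+1$ therefore perceives the extra disturbance $-A_{j+1,j}b$. The resulting trajectory is

$$a^\circ-\sum_s\phi\big(j+1,s,A_{j+1,j}b(s-1)\big),$$

where $a^\circ$ is $a$ with $x_j$ set to zero. The cost of $a^\circ$ is at most $(1+\sqrt\kappa)^2$. By the construction in Lemma 1, the stage cost of $\phi(i,s,\xi)$ at time $s+d$ is at most

$$2\kappa^2(1-1/\kappa)^{\max\{d-N,0\}}|\xi|^2.$$

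By Young's inequality, the whole trajectory thus has cost at most $\Gamma^{O(1)}$. There are at most $nM^2N$ errors per period. Choosing $\Delta^2=J^*/\Gamma^{C}$, with a large enough absolute constant $C$, adds at most $\varepsilon J^*$ to the average cost.

It remains to bound the word lengths. Each perceived disturbance has second moment at most $J^*+\kappa^2\Delta^2nMN$, because a link has at most $nMN$ basis vectors and each has $|b|\le1$. By (3), a plan is a sum of at most $\Gamma^{O(1)}$ responses to such disturbances and rounding errors. Every transmitted coordinate therefore has second moment at most $\Gamma^{O(1)}J^*$.

The rounded coordinate is thus $\Delta k$, for an integer $k$ with $\mathbf E\,k^2\le\Gamma^{O(1)}$. There is a prefix-free code for the integers with lengths $O(\ln(2+|k|))$ [16]. By Jensen's inequality, it uses $O(\ln\Gamma)$ bits per coordinate in expectation. The total cost is at most $(1+2\varepsilon)J^*$, and halving $\varepsilon$ completes the proof. ∎
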